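# Tolerant Hamiltonian Certification in Every Pauli Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the time evolution of an unknown Hamiltonian $H$, the certification problem asks whether $H$ is $\varepsilon_1$-close to or $\varepsilon_2$-far from a target $H_0$. Gao, Ji, Wang, Yu and Zhao found the optimal evolution time for the Pauli $p$-norm when $p=2$ or $\varepsilon_1=0$. We determine it, up to a constant factor, for every finite $p$ and every ratio $\varepsilon_1/\varepsilon_2$ bounded away from one. For $p=\infty$ we determine it up to logarithmic factors.

If $H-H_0$ has $m$ Pauli terms, the Pauli $1$-norm costs $\Theta(\sqrt m/\varepsilon_2+m\varepsilon_1/\varepsilon_2^2)$. At a fixed positive ratio, the Pauli $p$-norm costs $m^{\theta(p)}/\varepsilon_2$, with a discontinuous exponent. On $[1,8]$ it equals $1/p$, except that $\theta(2)=0$, $\theta(4)=1/12$ and $\theta(6)=1/9$. It then rises to $\theta(\infty)=1/4$. Thus the Frobenius norm is the only Pauli norm in which constant tolerance is free. The algorithm encodes the distance as the ground energy of a non-interacting system. The lower bounds combine moment matching with a bound on how fast an experiment can excite a purification of the coefficients.

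## 1 Introduction

A quantum simulator is useful to the extent that its Hamiltonian is the intended one. This Hamiltonian is usually specified by its Pauli coefficients, so their $\ell_p$-distance from the intended values is a natural measure of error. The case $p=1$ gives the total miscalibration, and $p=\infty$ gives the error in the worst coupling.

Gao, Ji, Wang, Yu and Zhao [GJW+25] showed that such errors can be detected without learning the Hamiltonian. For $p=2$, they separate distance at most $\varepsilon_1$ from distance at least $\varepsilon_2$ in the optimal time $\Theta((\varepsilon_2-\varepsilon_1)^{-1})$. For other $p$ they treat $\varepsilon_1=0$. With $m$ Pauli terms, the optimal time is then $\Theta(m^{1/p-1/2}/\varepsilon_2)$ for $p<2$ and $\Theta(1/\varepsilon_2)$ for $p>2$.

No device is exact, however, and a test for $\varepsilon_1=0$ may reject a device that is well within specification. This raises the question studied here:

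*How much evolution time does tolerance cost in a Pauli norm?*

### 1.1 Main results

**Problem 1 (Tolerant certification in the Pauli $p$-norm).** Let $H$ (unknown) and $H_0$ (known) be traceless $n$-qubit Hamiltonians with bounded Pauli coefficients. Suppose $H-H_0=\sum_\alpha s_\alpha P_\alpha$ has at most $m\ge2$ non-zero terms, at unknown positions. Given controlled forward and backward evolution under $H$, distinguish with probability at least $2/3$:

- **Accept:** $\|s\|_p\le\varepsilon_1$;
- **Reject:** $\|s\|_p\ge\varepsilon_2$.

This is the access model of the optimal algorithms in [GJW+25]. The cost is the total evolution time.

For finite $p\geq 1$, write $p=2K+\gamma$ with an integer $K\ge0$ and $\gamma\in(0,2]$. Put

$$\rho=\varepsilon_1/\varepsilon_2,\qquad \sigma=\rho m^{-1/p},\qquad N_l=m\sigma^{2l},\qquad \lambda=\min\{1,N_K^{-1/\gamma}\}.$$

In units where $\varepsilon_2=1$, the number $N_l$ is the largest value of $\sum_\alpha s_\alpha^{2l}$ on Accept instances, for $1\le l\le K$. Define

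$$T_j=\Big(\prod_{l=1}^jN_l^{2^{l-1}}\Big)^{\frac1{2^{j+2}-2}},\qquad T_{\rm flat}=T_K\,\lambda^{-\frac{(2-\gamma)2^K}{2^{K+2}-2}},\qquad T_{\rm res}=\frac{\rho^{p/(2-\gamma)}}{\lambda},$$

where $T_0=1$, and $T_{\rm res}=0$ if $\gamma=2$. Finally, let

$$F_p(m,\rho)=\max\{T_0,\dots,T_K,\ T_{\rm flat},\ T_{\rm res}\}.$$

For $p=\infty$, put $\sigma=\rho$ and $F_\infty(m,\rho)=\sup_jT_j$.

**Theorem 1.1 (Main, informal version of Theorems 4.2 and 5.5).** *Fix $p\in[1,\infty)$ and $\rho_0<1$. For all $0\le\rho\le\rho_0$, a total evolution time of $\Theta(F_p(m,\rho)/\varepsilon_2)$ is necessary and sufficient for Problem 1. For $p=\infty$, the same holds up to factors polylogarithmic in $m$.*

The upper bound holds for every $n$. The lower bound holds as stated for $m\le2n+1$, the range of the lower bound in [GJW+25]. It loses only a factor $O(\log^3m)$ for all $m\le2^n$.

#### 1.1.1 Implications for particular norms

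Table 1 evaluates the formula. The two corollaries also follow by substitution.

| $p$ | $\rho=0$ [GJW+25] | $0\le\rho\le\rho_0$ (this work) | fixed $\rho>0$ |
|---|---|---|---|
| $1$ | $\sqrt m$ | $\sqrt m+\rho m$ | $m$ |
| $1<p<2$ | $m^{1/p-1/2}$ | $m^{1/p-1/2}+\rho^{p/(2-p)}m^{1/p}$ | $m^{1/p}$ |
| $2$ | $1$ | $1$ (also [GJW+25]) | $1$ |
| $3$ | $1$ | $1+\rho m^{1/6}+\rho^5m^{1/3}$ | $m^{1/3}$ |
| $4$ | $1$ | $1+\rho^{1/3}m^{1/12}$ | $m^{1/12}$ |
| $6$ | $1$ | $1+\rho^{1/3}m^{1/9}$ | $m^{1/9}$ |
| $\infty$ | $1$ | $\sup\{1,\rho^{1/3}m^{1/6},\rho^{5/7}m^{3/14},\dots\}$ | $m^{1/4}$ |

*Table 1: Optimal evolution time in units of $1/\varepsilon_2$. The last row suppresses polylogarithmic factors.*

**Corollary 1.2 (Free tolerance).** *For finite $p$, the cost of the case $\varepsilon_1=0$ is attainable up to a constant if and only if $\rho=O(m^{-|1/p-1/2|})$.*

**Corollary 1.3 (Fixed ratio).** *For finite $p$ and fixed $\rho\in(0,1)$, the optimal time is $\Theta(m^{\theta(p)}/\varepsilon_2)$. Here $\theta(2)=0$, $\theta(4)=1/12$, $\theta(6)=1/9$, and $\theta(p)=1/p$ for all other $p\le8$. For $p\ge8$,*

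$$\theta(p)=\max_{1\le j<p/2}\ \frac{1}{2^{j+2}-2}\sum_{l=1}^j2^{l-1}\Big(1-\frac{2l}p\Big).$$

For example, checking that every coupling is within its tolerance takes time $\widetilde\Theta(m^{1/4}/\varepsilon_2)$. The lower bound of [GJW+25] for this task is $\Omega(1/\varepsilon_2)$, and solving it with the learner of [Zha24] takes $\widetilde O(m/\varepsilon_2)$.

### 1.2 Technical overview

**Pauli energy encoding.** We attach a small electrical network to each Pauli label $\alpha$, with conductances depending on $s_\alpha$. Its lowest eigenvalue behaves like a multiple of $|s_\alpha|^p$. A path of $K$ edges supplies the factor $s_\alpha^{2K}$, and parallel branches at its end supply $|s_\alpha|^\gamma$. The evolution under $H$ simulates a square root of the sum of all the network Laplacians. On a Reject instance, every state has high energy.

**Preparing a witness.** On an Accept instance, we must prepare a state of low energy. The networks need not have a useful spectral gap. We therefore bound the cost of the flow that fills each path, and show that the parts which are slow to fill carry little mass.

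**Lower bounds.** We draw the coefficients from the spectral measures of two tridiagonal matrices that differ only beyond level $j$. After purifying this randomness, an experiment must excite level $j$ before it can see the difference. This gives $T_j$ and $T_{\rm flat}$, which correspond to a few large coefficients and to many coefficients of size about $\lambda$. When $p$ is not even, a small correction to the measures makes them *exactly* indistinguishable in time proportional to $T_{\rm res}$.

### 1.3 Related work

**Hamiltonian certification.** Allen et al. [ACC+26] determined the cost for normalized Schatten norms with $p\ge2$ and $\varepsilon_1=0$. They and [ELZ26] proved that time reversal is needed for inverse-precision scaling in general. Further tolerant testers appear in [BCE+26, ST26, KK26]. We know of no earlier tight bound for a Pauli norm with $p\neq2$ outside the range of Corollary 1.2, where comparison with the Frobenius norm suffices.

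**Collisions and entropies.** The exponents in $T_j$ are related to those of $k$-distinctness. Our path weights adapt the multilevel idea of [BL11, Bel12], and our level recursion is a continuous-time analogue of the one in [LZ19]. Tight lower bounds for $k$-distinctness were proved in [Bel26, AKV26]. Collision algorithms have been applied to frequency moments and Rényi entropies [Mon16, LW19], and moment matching has been used for quantum query lower bounds [Wan26, KMSS26]. Those works concern string or sampling oracles, whereas evolution under $H$ acts with all the coefficients at once.

**Classical testing.** The special role of even exponents in norm estimation, and the use of moment matching there, go back to [LNS99]. The cost of tolerance has been studied for distributions [CJKL22] and for Gaussian sequences [KMWB25]. Our formula for $p=1$ resembles that of [CJKL22].

### 1.4 Discussion

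Theorem 1.1 concerns evolution time alone. We leave three questions open.

1. Can the same time be achieved with polynomially many gates? Our construction uses a register for every Pauli label and a driver defined through a Gram matrix.
2. What is the cost as $\rho\to1$, and what are the exact logarithmic factors for $p=\infty$?
3. What replaces $F_p$ when only forward evolution is available?

## 2 Preliminaries

### 2.1 Notations and model

We rescale time so that $\varepsilon_2=1$ and $\varepsilon_1=\rho$. An algorithm with evolution time $t$ interleaves known unitaries with evolutions under $H\otimes C$, for known Hermitian contractions $C$, of total duration $t$. Adaptive experiments are included, by storing outcomes coherently and running all branches on a common clock. Our algorithm only needs $C$ to be a projector or its negative.

Since $N_K\sigma^\gamma=\rho^p\le1$, we have $\sigma\le\lambda\le1$. The definitions also give

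$$T_j^{2-2^{-j}}=\sigma^j\Big(\frac{\sqrt m}{\sigma}\Big)^{1-2^{-j}},\qquad T_{\rm flat}^{2-2^{-K}}=T_K^{2-2^{-K}}\lambda^{\gamma/2-1}.\tag{1}$$

### 2.2 Site operators

Let $|0\rangle$ be the maximally entangled state on $2n$ qubits, and let $|\alpha\rangle=(P_\alpha\otimes I)|0\rangle$ for $P_\alpha\ne I$. These states are orthonormal. We add one finite-dimensional register, called a *site*, for each $\alpha$. We write $A^{(\alpha)}$ for a matrix $A$ acting on site $\alpha$, and set

$$O_s(A)=\sum_\alpha s_\alpha A^{(\alpha)}\otimes|\alpha\rangle\langle0|+\text{h.c.}$$

**Lemma 2.1.** *Let $\|A\|\le1$, let $\Pi$ be a projector on an ancilla, and let $G_0(\tau)$ be a known Hamiltonian, continuous in $\tau$. Evolution for duration $t$ under $G_0(\tau)+O_s(A)\otimes\Pi$ can be implemented to any accuracy with evolution time $t$.*

For a matrix family $D(y)=yA-A'$, padded with zeros to be square, define

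$$\mathbf D_s=\sum_\alpha D(s_\alpha)^{(\alpha)}\otimes|\alpha\rangle\langle0|,\qquad G_s=\mathbf D_s+\mathbf D_s^\dagger,\qquad L_s=\sum_\alpha\big(D(s_\alpha)^\dagger D(s_\alpha)\big)^{(\alpha)}.$$

Then $G_s$ is $O_s(A)$ plus a known operator, and

$$G_s^2(\Psi\otimes|0\rangle)=(L_s\Psi)\otimes|0\rangle.\tag{2}$$

### 2.3 State preparation from Gram matrices

The next lemma is a continuous-time form of adversary-based state conversion [LMR+11]. Its proof uses the catalyst idea of [BY23].

**Lemma 2.2.** *Let $\mathcal Y$ be a compact set of coefficient vectors, let $\|A\|\le 1$, and let $s\mapsto\Psi_s$ be a continuous family of unit vectors. Suppose there are vectors with $\|\chi_s\|^2\le X$ and $\|f_s\|,\|f_s'\|\le\delta<1/2$ such that, for all $s,s'\in\mathcal Y$,*

$$\langle\Psi_s|\Psi_{s'}\rangle-1=\mathrm i\langle\chi_s|(O_s(A)-O_{s'}(A))\otimes I|\chi_{s'}\rangle+\langle f_s|f_{s'}\rangle-\langle f'_s|f'_{s'}\rangle.$$

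*Then an algorithm with evolution time $X/\delta^2$ prepares $\Psi_s$ within trace distance $O(\delta)$ for every $s\in\mathcal Y$.*

Both lemmas are proved in Appendix A.

## 3 Pauli energy encoding

In this section $p$ is finite and $T=F_p(m,\rho)$. We may assume $\rho>0$, since $F_p$ is continuous at $\rho=0$ and the problem only becomes harder as $\rho$ grows. Let $\eta$ be a sufficiently small absolute multiple of $1-\rho_0$. Proofs are deferred to Appendix B.

We first replace $|y|^p$ by a rational function that a network can realize.

**Lemma 3.1.** *There are a constant $Q=Q(p,\eta)\ge1$, equal to $2$ for even $p$, and a function*

$$g(y)=y^{2K}\Big(c_*+\sum_ic_i\frac{y^2\mu_i^2}{y^2+\mu_i^2}\Big)$$

*with the following properties. The sum is finite, $c_i>0$, $\sum_ic_i\le Q\lambda^{\gamma-2}$ and $\mu_i\ge1/(QT)$. Also $c_*\ge0$, with $c_*=0$ if $K=0$. Put $\bar g(y)=\min\{g(z),z^p\}$, where $z=\min\{|y|,1\}$. Then:*

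1. *$\sum_\alpha g(s_\alpha)\le\rho^p+3\eta$ on Accept instances;*
2. *$\sum_\alpha\bar g(s_\alpha)\ge1-3\eta$ on Reject instances;*
3. *$g(y)\ge y^{2K+2}\lambda^{\gamma-2}/(QT)^2$ for $|y|\le1$.*

Next we choose weights along the path. Put $w_0=1$.

**Lemma 3.2.** *If $K\ge1$, there are $b_1\ge\dots\ge b_K>0$ such that $w_l=(b_1\cdots b_l)^{-1}$ satisfies*

$$w_l\ge1/T,\qquad w_l\sqrt{N_l}\le Tb_l\quad(1\le l\le K),\qquad (Tw_K)^2=\lambda^{\gamma-2}.$$

For $K=0$ we have $(Tw_K)^2\ge T_{\rm flat}^2=\lambda^{\gamma-2}$. Set $\kappa=\eta^2/(Q\sqrt K)$ if $K\ge1$, and $\kappa=1$ otherwise. Define

$$\zeta=\frac{\eta^2}{(K+Q)^2},\qquad E=\frac{\kappa^2\zeta}{T^2},\qquad \hat c_i=\frac{\zeta c_i}{(Tw_K)^2},\qquad \hat c_*=\frac{\zeta c_*}{(Tw_K)^2}.$$

The *vertex space* of a site has coordinates $x_0,\dots,x_K$ and one coordinate $x'_i$ for each branch $i$. Let $D(y)$ map a vector of this space to the list

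$$yx_{l-1}-\tilde b_lx_l\ \ (1\le l\le K),\qquad y(\sqrt{\hat c_i}\,x_K-x_i'),\qquad \mu_ix_i',\qquad\sqrt{\hat c_*}\,x_K,\tag{3}$$

where $\tilde b_1=b_1/\kappa$ and $\tilde b_l=b_l$ for $l\ge2$. Since $\sum_i\hat c_i\le\zeta Q\le1$, the coefficient of $y$ in $D(y)$ has norm at most $\sqrt2$.

For $c\in[0,1]$, let $\psi_c(y)$ be the normalization of $|0\rangle+c\sum_{l=1}^Kw_ly^l|l\rangle$, and let $\Psi_s(c)=\bigotimes_\alpha\psi_c(s_\alpha)$.

**Proposition 3.3 (Properties of the encoding).**

- *On a Reject instance, $L_s\succeq(1-4\eta)E$ on the product of the vertex spaces.*
- *On an Accept instance, $\Psi_s(\kappa)$ is within trace distance $\eta$ of a state whose mean energy under $L_s$ is at most $(\rho^p+3\eta)E$.*

## 4 Tolerant certification

The witness state can be prepared within the time budget. We prove this in Appendix C.

**Proposition 4.1.** *There is a procedure $\mathsf{Prep}$, with evolution time at most $2KT$, whose output always lies in the product of the vertex spaces. On Accept instances, its output is within trace distance $O(\eta)$ of $\Psi_s(\kappa)$.*

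We read the energy by evolving for a Gaussian random time, as in [CS17].

> **Algorithm 1 (Energy test).**
> 1. Run $\mathsf{Prep}$ and append $|0\rangle$.
> 2. Draw $\tau\sim\mathcal N(0,2/E)$. If $\tau^2>2/(\eta E)$, record $0$. Otherwise, record the $\pm1$ outcome of a Hadamard test for $e^{-\mathrm i\tau G_s}$.
> 3. Repeat steps 1–2 $O(\eta^{-2})$ times. Accept if the mean record exceeds $(e^{-\rho_0}+e^{-1})/2$, and reject otherwise.

**Theorem 4.2.** *For finite $p$ and $\rho\le\rho_0<1$, Algorithm 1 solves Problem 1 in evolution time $O_{p,\rho_0}(F_p(m,\rho)/\varepsilon_2)$. For $p=\infty$, time $O_{\rho_0}(F_\infty(m,\rho)\log^{3/2}(m)/\varepsilon_2)$ suffices.*

*Proof.* We have $\mathbb E\cos(\tau G_s)=e^{-G_s^2/E}$. By (2) and Chebyshev's inequality, the expected record is within $\eta$ of the expectation of $e^{-L_s/E}$ in the prepared state.

On Reject instances, Proposition 3.3 bounds the expected record above by $e^{-1}+O(\eta)$. On Accept instances, Propositions 3.3 and 4.1 and Jensen's inequality bound it below by $e^{-\rho_0}-O(\eta)$. The implied constants are absolute, so Hoeffding's inequality gives correctness.

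By Lemma 2.1, one repetition costs $2KT+O((\eta E)^{-1/2})=O_{p,\rho_0}(T)$. For even $p$ we have $Q=2$, and the cost is $O_{\rho_0}(p^{3/2}T)$.

For $p=\infty$, take an even $q=O_{\rho_0}(\log m)$ with $\rho'=\rho m^{1/q}\le\sqrt{\rho_0}$. Accept instances have $\|s\|_q\le\rho'$, and Reject instances have $\|s\|_q\ge1$. The parameter $\sigma$ of this new problem is $\rho$, so $F_q(m,\rho')\le F_\infty(m,\rho)$. ∎

## 5 Lower bounds

We take $H_0=0$ and $H=\sum_{i=1}^ms_iP_i$, with Pauli operators chosen as follows. The proofs of the four statements preceding Theorem 5.5 are in Appendix D.

**Lemma 5.1.** *For $m\le2^n$, there are distinct non-identity Pauli operators with $\|\sum_ix_iP_i\|\le\Gamma\|x\|_2$ for all $x\in\mathbb R^m$, where $\Gamma=O(\log^3m)$. For $m\le2n+1$ there is such a family with $\Gamma=1$.*

Let $C_j=2^{8j+13}$. Call a pair $(j,\ell)$ *admissible* if $\sigma\le\ell\le1$ and $N_j\ell^{p-2j}\ge C_j$. For $p=\infty$ we only use $\ell=1$, with $\ell^p=1$. Put

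$$a^2=C_j\ell^{2j+2-p}/N_j\le\ell^2.$$

Let $J_0$ and $J_1$ be the real symmetric tridiagonal matrices on levels $0,\dots,j+2$ with zero diagonal and with off-diagonals

$$J_0:\ (\underbrace{\sigma/4,\dots,\sigma/4}_{j},\,0,\,2\ell),\qquad J_1:\ (\underbrace{\sigma/4,\dots,\sigma/4}_{j},\,a,\,2\ell).$$

Let $\nu_0$ and $\nu_1$ be their spectral measures in the state $|0\rangle$.

**Lemma 5.2.** *The measures $\nu_0$ and $\nu_1$ are supported in $[-\sigma/2,\sigma/2]$ and $[-4\ell,4\ell]$, respectively. Their moments agree up to order $2j+1$, and $m\,\nu_1(|x|\ge\ell)\ge100\,\ell^{-p}$.*

**Proposition 5.3.** *If an algorithm with evolution time $t$ solves Problem 1 and $(j,\ell)$ is admissible, then*

$$(\Gamma t)^{2-2^{-j}}\ge\frac{T_j^{2-2^{-j}}\,\ell^{p/2-j-1}}{4\sqrt{C_j}}.$$

**Proposition 5.4.** *If $p$ is finite and not even, and $N_K\ge C_K$, then Problem 1 requires evolution time $\Omega_p(T_{\rm res})$.*

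**Theorem 5.5.** *For finite $p$, Problem 1 requires evolution time $\Omega_p(F_p(m,\rho)/(\Gamma\varepsilon_2))$. For $p=\infty$, it requires $F_\infty(m,\rho)/(\varepsilon_2\operatorname{polylog}m)$. Both bounds hold with $H_0=0$ and all coefficients at most $4\varepsilon_2$ in magnitude.*

*Proof.* Let $t$ be the evolution time. Distinguishing $H=0$ from $H=P_1$ needs $t=\Omega(1)$, which covers $T_0$.

Let $j\ge1$. If $N_j\ge C_j$, Proposition 5.3 with $\ell=1$ gives $T_j\le4\sqrt{C_j}\,\Gamma t$. Otherwise, the identity

$$T_j^{2^{j+2}-2}=T_{j-1}^{2^{j+1}-2}\big(N_j^{1/4}\big)^{2^{j+1}}$$

gives $T_j\le\max\{T_{j-1},C_j^{1/4}\}$. By induction, $T_j=O(\sqrt{C_j}\,\Gamma t)$ for every $j$.

Suppose $p$ is finite. If $N_K<C_K$, then $\lambda=\Theta_p(1)$, so $T_{\rm flat}=O_p(T_K)$ and $T_{\rm res}=O_p(1)$. If $N_K\ge C_K$, then $(K,C_K^{1/\gamma}\lambda)$ is admissible. Proposition 5.3 and (1) then give $T_{\rm flat}=O_p(\Gamma t)$, and Proposition 5.4 covers $T_{\rm res}$.

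For $p=\infty$ we have

$$T_j=m^{\frac14-O(2^{-j})}\rho^{((j-1)2^j+1)/(2^{j+1}-1)}.$$

The exponent of $\rho$ increases with $j$. Hence the supremum is attained, up to a constant, at some $j\le\lceil\log_2\log_2m\rceil$. For such $j$ we have $C_j=\operatorname{polylog}m$. ∎

## Appendix A. Deferred proofs for Section 2

*Proof of Lemma 2.1.* Let $M=(H-H_0)\otimes I$ and $R=2|0\rangle\langle0|-I$. As in [GJW+25], $M|0\rangle=\sum_\alpha s_\alpha|\alpha\rangle$. Therefore

$$V:=\tfrac12(M-RMR)=\sum_\alpha s_\alpha|\alpha\rangle\langle0|+\text{h.c.}$$

If $A$ is unitary, then $O_s(A)=U(I\otimes V)U^\dagger$ for the known unitary $U=I\otimes|0\rangle\langle0|+\sum_\alpha A^{(\alpha)}\otimes|\alpha\rangle\langle\alpha|$. Every square contraction is an average of two unitaries. So $O_s(A)$ is a known operator plus an average of known unitary conjugates of $\pm H$. The Lie product formula now gives the claim, uniformly over bounded $H$. ∎

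*Proof of Lemma 2.2.* Let $t=X/\delta^2$. The output of any algorithm with evolution time $t$ is $t$-Lipschitz in $H$ for the operator norm. We may thus replace $\mathcal Y$ by a sufficiently fine finite net, and then take all spaces to be finite-dimensional.

For $\tau\in[\delta^2t,(1-\delta^2)t]$, put

$$z_s(\tau)=\sqrt{1-\tau/t}\,(|\mathrm{init}\rangle\oplus f_s)\ \oplus\ \sqrt{\tau/t}\,(\Psi_s\oplus f_s')\ \oplus\ t^{-1/2}\chi_s\ \oplus\ \delta|\mathrm{tag}_s\rangle.$$

The tags are orthonormal, so the $z_s$ are linearly independent. Let $\hat O_s$ act as $O_s(A)\otimes I$ on the summand containing $\chi_s$, and as zero elsewhere. The hypothesis says that

$$\frac{d}{d\tau}\langle z_s|z_{s'}\rangle=\mathrm i\langle z_s|\hat O_s-\hat O_{s'}|z_{s'}\rangle.$$

Hence the linear map $z_s\mapsto\mathrm i\dot z_s-\hat O_sz_s$ is symmetric on the span of the $z_s$. It extends to a Hermitian operator $G_0(\tau)$ that is continuous in $\tau$ and independent of $s$. Each $z_s$ then solves the Schrödinger equation for $G_0(\tau)+\hat O_s$.

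The initial and final values of $z_s$ are within $O(\delta)$ of $|\mathrm{init}\rangle$ and $\Psi_s$. It suffices to run this evolution on $|\mathrm{init}\rangle$, using Lemma 2.1. ∎

## Appendix B. Deferred proofs for Section 3

*Proof of Lemma 3.1.* Reject instances satisfy $\sum_\alpha\min\{|s_\alpha|,1\}^p\ge1$. For even $p$, take $c_*=0$ and one branch with $c_1=1$ and $\mu_1=1/\eta$. Then $g(y)=y^p/(1+\eta^2y^2)$, and all claims follow.

Now let $\gamma<2$ and $a_\gamma=\frac2\pi\sin\frac{\pi\gamma}2\le\gamma$. We use the identity

$$|y|^\gamma=a_\gamma\int_0^\infty\frac{y^2\mu^2}{y^2+\mu^2}\,\mu^{\gamma-3}\,d\mu.$$

Put $\lambda_0=\eta^{1/\gamma}\lambda$ and $\mu_0=\lambda_0(\eta/\rho^p)^{1/(2-\gamma)}$. Then $N_K\lambda_0^\gamma\le\eta$. Also $\mu_0=\Theta_{p,\eta}(1/T_{\rm res})$, so $\mu_0=\Omega_{p,\eta}(\max\{\lambda,1/T\})$. Define

$$\varphi(y)=2\lambda_0^{\gamma-2}\frac{y^2\mu_0^2}{y^2+\mu_0^2}+a_\gamma\int_{\mu_0}^\infty\frac{y^2\mu^2}{y^2+\mu^2}\,\mu^{\gamma-3}\,d\mu.$$

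The total weight of this mixture is $O_{p,\eta}(\lambda^{\gamma-2})$.

Let $u=\min\{|y|,\mu_0\}$. The omitted part of the integral is at most $u^\gamma\le\lambda_0^\gamma+\lambda_0^{\gamma-2}u^2$. The first term of $\varphi$ lies between $\lambda_0^{\gamma-2}u^2$ and twice that. Since $u^2\le\mu_0^{2-\gamma}|y|^\gamma$, we obtain

$$|y|^\gamma-\lambda_0^\gamma\le\varphi(y)\le(1+2\eta\rho^{-p})|y|^\gamma.\tag{4}$$

Round each $\mu$ down to the grid $\mu_0(1+\eta)^i$, $i\geq 0$, which we end at its first point that is at least $1/\eta$. This gives a finite mixture lying between $(1-2\eta)\varphi$ and $\varphi$ on $[-1,1]$. Use it to define $g$, with $c_*=\lambda_0^\gamma$ if $K\ge1$.

Claim 1 follows from the upper bound in (4) and $c_*N_K\le\eta$. For $K\ge1$, the lower bound gives $g(y)\ge(1-2\eta)|y|^p$ on $[-1,1]$, and hence claim 2. For $K=0$, the missing constant loses at most $m\lambda_0^\gamma\le\eta$ over the support of $s$. Claim 3 follows from the first term of $\varphi$, because $u^2\ge y^2\min\{1,\mu_0^2\}$ on $[-1,1]$. ∎

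*Proof of Lemma 3.2.* Let $x=\max\{1,\sqrt m/(\sigma T)\}$ and $\beta_l=\sigma x^{2^{-l}}$. This sequence is non-increasing, and $\beta_1\cdots\beta_j=\sigma^jx^{1-2^{-j}}$. We have

$$\beta_1\cdots\beta_j\le T\quad(0\le j\le K),\qquad\beta_1\cdots\beta_K\le T\lambda^{1-\gamma/2}.$$

If $x>1$, this follows from (1) and $T\ge T_j,T_{\rm flat}$. If $x=1$, it follows from $\sigma\le\lambda\le1\le T$.

By continuity, there is $b>0$ such that $b_l=\max\{\beta_l,b\}$ satisfies $b_1\cdots b_K=T\lambda^{1-\gamma/2}$. If $b\ge1$, every initial product is at most the full product, and hence at most $T$. If $b<1$, then $b_1\cdots b_l\le\max_{j\le l}\beta_1\cdots\beta_j\le T$. Finally,

$$\frac{w_l\sqrt{N_l}}{b_l}\le\frac{\sqrt m\,\sigma^l}{\beta_1\cdots\beta_l\cdot\beta_l}=\frac{\sqrt m}{\sigma x}\le T.\qquad∎$$

*Proof of Proposition 3.3.* **Reject instances.** Let $e(y)$ be the least eigenvalue of $D(y)^\dagger D(y)$ on the vertex space. We show that $e(y)\ge E\bar g(y)/(1+\eta)$. This is trivial for $y=0$, and by changing signs of coordinates we may assume $y>0$.

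Put $\pi_0=1$ and $\pi_l=\kappa^2w_l^2y^{2l}$ for $l\ge1$. Substitute $x_l=\sqrt{\pi_l}\,h_l$ and $x_i'=\sqrt{\pi_K\hat c_i}\,h_i'$ in (3):

$$\|Dx\|^2=\sum_{j<K}\pi_jy^2|h_j-h_{j+1}|^2+\pi_K\Big(\hat c_*|h_K|^2+\sum_i\hat c_i\big(y^2|h_K-h_i'|^2+\mu_i^2|h_i'|^2\big)\Big).$$

The second part is minimized at $h_i'=h_Ky^2/(y^2+\mu_i^2)$, where it equals $Eg(y)|h_K|^2$. By Cauchy–Schwarz,

$$|h_l|^2\le\Big(\frac1{Eg(y)}+\sum_{j=l}^{K-1}\frac1{\pi_jy^2}\Big)\|Dx\|^2.$$

The entries $\mu_ix_i'$ in (3) also give $\sum_i|x_i'|^2\le(QT)^2\|Dx\|^2$. Therefore

$$\frac1{e(y)}\le\frac1{Eg(y)}+\sum_{l=1}^K\frac{\pi_l}{Eg(y)}+\sum_{0\le l\le j<K}\frac{\pi_l}{\pi_jy^2}+(QT)^2.\tag{5}$$

Every term on the right is non-increasing in $y$, so it suffices to consider $y\le1$.

- Since the $b_l$ are non-increasing, $w_l$ is log-convex, and $w_l\le\max\{1,w_K\}$. Thus $\pi_l\le\kappa^2\max\{1,y^2\lambda^{\gamma-2}/T^2\}$ for $l\ge1$. Claim 3 of Lemma 3.1 gives $\pi_l/g\le\kappa^2Q^2/\bar g$.
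- We have $w_l/w_j=b_{l+1}\cdots b_j\le1/w_{j-l}\le T$. Hence $\pi_l/(\pi_jy^2)\le T^2/(\kappa^2y^p)\le\zeta/(E\bar g)$.
- Since $\bar g\le1$, we have $(QT)^2\le Q^2\zeta/(E\bar g)$.

So (5) is at most $(1+KQ^2\kappa^2+(K^2+Q^2)\zeta)/(E\bar g)\le(1+\eta)/(E\bar g)$. The least eigenvalue of $L_s$ is $\sum_\alpha e(s_\alpha)$, and claim 2 of Lemma 3.1 finishes this case.

**Accept instances.** At a site with coefficient $y$, take

$$x_0=1,\qquad x_l=\kappa w_ly^l\ \ (l\ge1),\qquad x_i'=\sqrt{\hat c_i}\,x_K\frac{y^2}{y^2+\mu_i^2}.$$

Then $\|x\|\ge1$ and $\|Dx\|^2=Eg(y)$. By claim 1, the product of the normalized vectors has mean energy at most $(\rho^p+3\eta)E$.

The total squared mass on the branches, over all sites, is at most $(QT)^2E\sum_\alpha g(s_\alpha)\le Q^2\zeta\le\eta^2$. Deleting the branch coordinates and renormalizing gives $\Psi_s(\kappa)$. The two states thus have squared overlap at least $1-\eta^2$. ∎

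## Appendix C. Deferred proof for Section 4

*Proof of Proposition 4.1.* For $K=0$ the target state is known, so let $K\ge1$. In this proof, $\mathbf D_s$ is formed from the path operator

$$D_c(y)=\sum_{l=1}^K|l\rangle\big(y\langle l-1|-\tilde b_l\langle l|\big),$$

where $0<c\le\kappa$, $\tilde b_1=b_1/c$ and $\tilde b_l=b_l$ otherwise. Its coefficient of $y$ is the contraction $A=\sum_l|l\rangle\langle l-1|$, independently of $c$. We identify a site state $\Psi$ with $\Psi\otimes|0\rangle$, so that $\mathbf D_s\Psi_s(c)=0$.

**Step 1: one site.** Write $u_l=w_ly^l$ for $1\le l\le K$. Differentiation gives

$$\partial_c\psi_c(y)=(1+c^2\|u\|^2)^{-3/2}\sum_{l=1}^Ku_l\big(|l\rangle-cu_l|0\rangle\big).\tag{6}$$

Each summand is orthogonal to $\psi_c(y)$. Call the level $l$ *light* if $|y|\le b_l$, and *heavy* otherwise. By telescoping,

$$|l\rangle-cu_l|0\rangle=-D_c(y)^\dagger\sum_{i=1}^l\frac{y^{l-i}}{\tilde b_i\cdots\tilde b_l}|i\rangle.$$

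For a light level, the last sum has norm at most $\sqrt K/b_l$. The heavy part of (6) has squared norm at most $\sum_{l\text{ heavy}}u_l^2$.

**Step 2: all sites.** By the product rule, $\partial_c\Psi_s=\mathbf D_s^\dagger\xi_s+r_s$, where $\xi_s$ collects the light parts and $r_s$ collects the heavy parts. In each of these vectors the contributions of different sites are orthogonal. Also $r_s\perp\Psi_s$.

On an Accept instance, Lemma 3.2 gives

$$\|\xi_s\|\le\sqrt K\sum_{l=1}^K\frac{w_l\sqrt{N_l}}{b_l}\le K^{3/2}T.$$

If $l$ is heavy, then $|y|>b_l\ge\dots\ge b_K$, and so $|u_l|\le|u_K|$. Lemma 3.2 and the inequality $\rho^p\le(T\lambda)^{2-\gamma}$ now give

$$\|r_s\|^2\le Kw_K^2\sum_{|s_\alpha|>b_K}s_\alpha^{2K}\le Kw_K^2\min\{N_K,\rho^pb_K^{-\gamma}\}\le K\min\{(Tb_K)^2,(Tb_K)^{-\gamma}\}\le K.$$

**Step 3: the Gram matrix.** For Accept instances $s$ and $s'$, put $\Delta=\mathbf D_s-\mathbf D_{s'}$. Then

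$$\partial_c\langle\Psi_s|\Psi_{s'}\rangle=\langle\xi_s|\Delta|\Psi_{s'}\rangle-\langle\Psi_s|\Delta^\dagger|\xi_{s'}\rangle+\langle r_s|\Psi_{s'}\rangle+\langle\Psi_s|r_{s'}\rangle.$$

With $v^2=K^{3/2}T$, define the following square-integrable functions of $c\in[0,\kappa]$:

$$\chi_s=v\Psi_s+\frac{\mathrm i}v\xi_s,\qquad f_s,f_s'=\frac{K^{1/4}\Psi_s\pm K^{-1/4}r_s}{\sqrt2}.$$

We have $\Delta+\Delta^\dagger=O_s(A)-O_{s'}(A)$, and $\Psi_s(0)$ does not depend on $s$. Integrating over $c$ therefore gives the identity required by Lemma 2.2, with $X=2\kappa K^{3/2}T$ and $\delta^2=\kappa\sqrt K\le\eta^2$. The resulting evolution time is $2KT$.

Finally, measure whether the output lies in the product of the vertex spaces. If it does not, replace it by $\Psi_s(0)$. ∎

## Appendix D. Deferred proofs for Section 5

*Proof of Lemma 5.1.* For $m\le2n+1$, take pairwise anticommuting operators, as in [GJW+25]. Then $(\sum_ix_iP_i)^2=\|x\|_2^2I$.

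Otherwise let $d=2^{\lceil\log_2m\rceil}$, which we may assume is large. Draw $M=Cd\log^6d$ independent uniform Pauli operators in dimension $d$, for a large absolute constant $C$. The rank-one case of the restricted isometry theorem [Liu11, Theorem 2.1] implies that, with high probability,

$$\frac dM\sum_{i=1}^M\langle\psi|P_i|\psi\rangle^2\le4\quad\text{for every unit vector }\psi.$$

With high probability the sample also contains $m$ distinct non-identity operators. Keep these and apply Cauchy–Schwarz. ∎

*Proof of Lemma 5.2.* The support bounds follow from the row sums of the block containing level $0$. A closed walk from $0$ of length at most $2j+1$ cannot reach level $j+1$, so the moments agree.

Let $q$ be the characteristic polynomial of the block on levels $0,\dots,j$. The three-term recurrence gives $q(J_1)|0\rangle=(\sigma/4)^ja\,|j+1\rangle$. The spectral measure of $J_1$ in $|j+1\rangle$ is therefore $q^2\,d\nu_1/((\sigma/4)^{2j}a^2)$. This measure has second moment at least $4\ell^2$ and support in $[-4\ell,4\ell]$. So it gives mass at least $1/5$ to $\{|x|\ge\ell\}$.

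The roots of $q$ are symmetric about zero and lie in $[-4\ell,4\ell]$. Hence $|q|\le(4\ell)^{j+1}$ on this interval, and

$$m\,\nu_1(|x|\ge\ell)\ge\frac{m(\sigma/4)^{2j}a^2}{5(4\ell)^{2j+2}}=\frac{C_j\ell^{-p}}{5\cdot16^{2j+1}}\ge100\,\ell^{-p}.\qquad∎$$

*Proof of Proposition 5.3.* A sample from $\nu_0^{\otimes m}$ is always an Accept instance. By Lemma 5.2 and Chebyshev's inequality, a sample from $\nu_1^{\otimes m}$ has at least $\ell^{-p}$ coordinates of magnitude at least $\ell$, with probability at least $0.96$. It is then a Reject instance. So the two acceptance probabilities differ by at least $1/4$.

To purify $\nu_b^{\otimes m}$, add $m$ inaccessible registers in the state $|0\rangle$ and replace $H$ by $\sum_iJ_b^{(i)}\otimes P_i$. The operators $J_b^{(i)}$ commute with each other and with the whole evolution, so the output distribution is unchanged.

For commuting Hermitian operators $B_i$ on these registers, joint diagonalization and Lemma 5.1 give

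$$\Big\|\Big(\sum_iB_i\otimes P_i\Big)\psi\Big\|^2\le\Gamma^2\sum_i\langle\psi|B_i^2|\psi\rangle.\tag{7}$$

Let $\psi_\tau$ be the state at time $\tau$ for $b=0$. Let $\Pi_l$ project onto the levels $\ge l$, and put $n_l=\sup_\tau\sum_i\langle\psi_\tau|\Pi_l^{(i)}|\psi_\tau\rangle$. Thus $n_0=m$.

For $1\le l\le j$, the sum defining $n_l$ starts at zero and is unchanged by the algorithm's own unitaries. The operator $B=\mathrm i[J_0,\Pi_l]$ satisfies $B^2\preceq\sigma^2\Pi_{l-1}$. By (7), the sum changes at rate at most $\Gamma\sigma\sqrt{n_{l-1}}$. Therefore

$$n_l\le\Gamma\sigma t\sqrt{n_{l-1}},\qquad\text{and so}\qquad\sqrt{n_j}\le(\Gamma\sigma t)^{1-2^{-j}}m^{2^{-j-1}}.$$

Next, $(J_1-J_0)^2\preceq a^2\Pi_j$. By Duhamel's formula and (7), the final states for $b=0$ and $b=1$ are at distance at most $\Gamma ta\sqrt{n_j}$. This must be at least $1/4$. Substituting the value of $a$ and using (1) gives the claim. ∎

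*Proof of Proposition 5.4.* Assume $\rho>0$, as the claim is otherwise empty. Use the admissible pair $j=K$, $\ell=C_K^{1/\gamma}\lambda$, and note that $N_K=\lambda^{-\gamma}$. Suppose an algorithm succeeds in time $t=cT_{\rm res}$ for a sufficiently small constant $c=c(p)$. In particular, $t\ell\le1$.

**Step 1: two indistinguishable distributions.** Consider the acceptance probability as a function of one coefficient, with the others fixed. It extends to the entire function $z\mapsto\langle\psi(\bar z)|\Pi_{\rm acc}|\psi(z)\rangle$, which is bounded by $e^{2t|\operatorname{Im}z|}$. By the Paley–Wiener–Schwartz theorem, its Fourier transform is supported in $[-2t,2t]$.

Fix an even real Schwartz function $k$ with $\hat k=1$ on $[-3,3]$, and put $k_t(x)=tk(tx)$. Convolution with $k_t$ leaves the acceptance probability unchanged. Let $f=(\nu_1-\nu_0)*k_t$. Since $\int f=0$, the measures

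$$\tilde\nu_0=\frac{\nu_0+f_+\,dx}{1+\|f\|_1/2},\qquad\tilde\nu_1=\frac{\nu_1+f_-\,dx}{1+\|f\|_1/2}$$

are probability measures. Their difference is a multiple of $\nu_1-\nu_0-f\,dx$, against which the acceptance probability integrates to zero. Replacing one coordinate at a time shows that $\tilde\nu_0^{\otimes m}$ and $\tilde\nu_1^{\otimes m}$ are accepted with the same probability.

**Step 2: the correction is small.** By Lemma 5.2,

$$M:=\int y^{2K+2}\,d(\nu_0+\nu_1)\le32\ell^2\sigma^{2K}.$$

The lower moments of $\nu_1-\nu_0$ vanish, so Taylor's theorem gives

$$|f(x)|\le Mt^{2K+3}\sup_{|u|\le4}|k^{(2K+2)}(tx-u)|.$$

For small enough $c$, it follows that

$$\|f\|_1=O_p\big((t\ell)^{2K+2}\big)\le1,\qquad m\int|x|^p|f(x)|\,dx=O_p\big((t\lambda)^{2-\gamma}\big)\le\frac{\rho^p}{200}.$$

**Step 3: the promises.** By Markov's inequality, under either product measure the coordinates drawn from $f_\pm$ contribute at most $\rho^p/2$ to $\|s\|_p^p$, with probability at least $0.99$. On this event all coefficients have magnitude at most $4$.

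Under $\tilde\nu_0^{\otimes m}$, the other coordinates contribute at most $m(\sigma/2)^p\le\rho^p/2$. So the sample is an Accept instance with probability at least $0.99$.

Under $\tilde\nu_1^{\otimes m}$, the expected number of coordinates of magnitude at least $\ell$ is at least $50\ell^{-p}$. By Chebyshev's inequality, the sample is a Reject instance with bounded coefficients with probability at least $0.9$.

The common acceptance probability is thus both at least $0.66$ and at most $1/3+0.1$, a contradiction. ∎
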